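# When is a finitary Bayes estimator a Bayes estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finitary Bayes estimator targets the empirical distribution of $N$ exchangeable observations, $n$ of which have been seen. We ask whether the finite horizon can be traded for a change of prior, that is, whether this estimator is the usual Bayes estimator for another prior. For diffuse random probabilities the answer is always yes. For discrete ones, under mild nondegeneracy conditions, a positive answer forces the prior to be degenerate, to reinforce observed values linearly, or to be a mixture of Dirichlet processes. In particular, on a finite space with at least three points, admissibility of the finitary estimators characterizes the Dirichlet and the degenerate priors. For a normal mean, any non-normal prior gives inadmissible estimators at all but finitely many horizons.

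## 1. Introduction

Let $(\xi_k)_{k\ge1}$ be an exchangeable sequence directed by a random probability $\tilde p$. Bayesian inference is usually about $\tilde p$, which cannot be observed. The finitary approach replaces it by the empirical distribution $\tilde e_N=N^{-1}\sum_{i\le N}\delta_{\xi_i}$. Given $\xi(n)=(\xi_1,\dots,\xi_n)$, with $n<N$, the usual Bayes estimator under quadratic loss is the predictive distribution $p_n=E[\tilde p\mid\xi(n)]$. The finitary Bayes estimator is

$$\hat p_{n,N}=E[\tilde e_N\mid \xi(n)]=\frac nN\,\tilde e_n+\frac{N-n}{N}\,p_n. \tag{1}$$

Bassetti [3] computes estimators of this kind and seeks to reconcile the two approaches by showing that they are close when $N$ is large.

Here we ask for an exact reconciliation. Formula (1) gives the data more weight than $p_n$ does, as a weaker prior would. *Is there a prior whose usual Bayes estimator is $\hat p_{n,N}$?* On a finite space this amounts to asking whether (1) is admissible as an estimator of the unknown distribution.

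The main result, Theorem 4.3, concerns discrete random probabilities on a Polish space. Under mild nondegeneracy conditions, it determines exactly when all the estimators (1) are predictive distributions of exchangeable laws. It has the following consequences.

- On a countable space with at least three points, only the Dirichlet and the degenerate priors have this property. On two points there are others.
- Among species sampling priors with infinitely many atoms, only the Pitman–Yor processes and the Dirichlet processes with random total mass have it.
- Among homogeneous normalized random measures with independent increments, only the Dirichlet and the normalized stable processes have it.

Section 2 gives the definitions and three examples. Section 3 treats the normal mean. Section 4 treats random probabilities and ends with the standard nonparametric priors.

Later work on the comparison of $\tilde e_N$ with $\tilde p$ concerns rates of convergence, as in [5, 11], and our question does not seem to have been considered. The closest results are the predictive characterizations of the Dirichlet, Pitman–Yor and related priors, due to Johnson and Zabell [15, 16], Regazzini [13], Lo [8], Bacallado et al. [2], and Sariev and Savov [14]. These postulate the form of the predictive distribution, or the statistics on which it depends. We make no such assumption, and Example 2 shows that Johnson's postulate is a special case of our condition. The closest parametric result is Meeden's [10]: if all contractions $\lambda\delta$, $0<\lambda<1$, of an estimator $\delta$ of a normal mean are proper Bayes, then $\delta$ is linear.

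## 2. Finitary estimators and changes of prior

The observations take values in a Polish space $X$. Write $Q$ for the law of $\tilde p$, $P_n$ for the law of $\xi(n)$, and $(s)_j=s(s+1)\cdots(s+j-1)$. Throughout,

$$c=N-n\ge 1.$$

**Definition 2.1.** The estimator $\hat p_{n,N}$ is *coherent* if there is an exchangeable probability $P'_{n+1}$ on $X^{n+1}$, with marginal $P'_n$ on $X^n$, such that:

- $P_n\ll P'_n$;
- under $P'_{n+1}$, the conditional law of the last coordinate given the others is $\hat p_{n,N}$, $P_n$-almost everywhere.

It is *Bayesian* if one can take $P'_{n+1}=\int p^{\otimes(n+1)}Q'(dp)$ for some prior $Q'$.

The new law may depend on $n$ and $N$. Absolute continuity says that it does not exclude data which the original law allows. Coherence is the weaker requirement, since it involves only $n+1$ observations.

**Example 1 (Dirichlet priors).** If $Q$ is the Dirichlet prior with parameter $\theta H$, where $H$ is a probability, then (1) is the predictive distribution of the Dirichlet prior with parameter $\frac{c}{N+\theta}\theta H$. If $\tilde p=p$ is non-random, it is that of the Dirichlet prior with parameter $cp$. In both cases it is Bayesian.

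**Example 2 (Johnson's postulate).** Let $X$ be finite. Suppose that $p_n\{x\}$ is positive and depends on the sample only through the number $n_x$ of occurrences of $x$. Then $\hat p_{n,N}\{x\}=f_x(n_x)$ for some positive functions $f_x$. Give a sequence in $X^{n+1}$ with counts $(m_x)$ a probability proportional to $\prod_x\prod_{0\le t<m_x}f_x(t)$. This law shows that $\hat p_{n,N}$ is coherent.

**Example 3 (A non-conjugate prior on two points).** Let $X=\{0,1\}$ and let $\tilde p\{1\}$ have density proportional to $1+p$. We show that every $\hat p_{n,N}$ is Bayesian. After $s$ ones,

$$p_n\{1\}=\frac{(s+1)(s+n+5)}{(n+3)(s+n+3)},\qquad p_n\{0\}=\frac{(n+1-s)(s+n+4)}{(n+3)(s+n+3)}.$$

Hence $\hat p_{n,N}\{1\}/\hat p_{n,N}\{0\}=A(s)/B(s)$, where

$$\begin{aligned}A(s)&=(n+3)s(s+n+3)+c(s+1)(s+n+5),\\ B(s)&=(n+3)(n-s)(s+n+3)+c(n+1-s)(s+n+4).\end{aligned}$$

The leading coefficients are opposite, $A(-1)<0<A(0)$, and $B(-1),B(n)>0$. Therefore

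$$\frac{A(s)}{B(s)}=\frac{s+a}{s+a'}\cdot\frac{s+b}{n+b'-s}$$

with $0<a<1<a'$ and $b,b'>0$.

Take independent variables $Z\sim\mathrm{Beta}(a,a'-a)$, $G\sim\mathrm{Gamma}(b)$ and $G'\sim\mathrm{Gamma}(n+1+b')$, and put $Y=ZG/G'$. Then $EY^{s+1}/EY^s=A(s)/B(s)$ for $0\le s\le n$. Let $Q'$ be the law of $Y/(1+Y)$ after tilting by $(1+Y)^{n+1}$. The integral $\int p^s(1-p)^{n+1-s}Q'(dp)$ is proportional to $EY^s$, so $Q'$ has the required predictive odds.

## 3. Finitary estimators of means

In this section the $\xi_i$ are conditionally independent $N_d(\vartheta,I)$ vectors, and $\vartheta$ has law $\pi$. Admissibility refers to the estimation of $\vartheta\in\mathbb R^d$ under squared error loss. Define the entire function

$$f(x)=\int\exp\Big\{-\frac n2\sum_{j=1}^d(x_j-\vartheta_j)^2\Big\}\pi(d\vartheta),\qquad x\in\mathbb C^d .$$

With $\bar\xi$ the sample mean, the Bayes estimator is $\bar\xi+n^{-1}\nabla\log f(\bar\xi)$. By (1), the finitary Bayes estimator of the mean is

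$$\hat\mu_{n,N}=\bar\xi+n^{-1}\nabla\log f^{c/N}(\bar\xi). \tag{2}$$

We use the complete class theorem [4, Theorem 3.1.1]. It states that an admissible estimator based on $\bar\xi$ equals $\bar\xi+n^{-1}\nabla\log g(\bar\xi)$ almost everywhere. Here $g$ is defined like $f$, from a possibly infinite measure, and is finite on $\mathbb R^d$. Such a $g$ is also entire.

**Proposition 3.1.** *If $\pi$ is normal, possibly degenerate, then every $\hat\mu_{n,N}$ is admissible. Otherwise, for each $n$, the function $f$ has a zero in $\mathbb C^d$. Let $r$ be its order on the complex line joining it to the origin. Then $\hat\mu_{n,N}$ is inadmissible unless $N$ divides $rn$.*

*Proof.* Let $\pi$ be normal with covariance $\Sigma$. Then (2) is the unique Bayes estimator for the normal prior with the same mean and covariance $(N\Sigma+I)/c$, so it is admissible.

Next suppose that $f$ has no zero, and argue as in the proof of Cramér's decomposition theorem. We have $f=e^h$ with $h$ entire and $\operatorname{Re}h(x)\le n\|x\|^2/2$. The Borel–Carathéodory inequality, applied on lines through the origin, shows that $h$ is a polynomial of degree at most two. Thus $e^{-n\|\vartheta\|^2/2}\pi(d\vartheta)$ is proportional to a normal law. Since $\pi$ is finite, it is normal too.

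Finally, if (2) is admissible, then $g^N$ is a positive multiple of $f^{N-n}$ on $\mathbb R^d$, hence on $\mathbb C^d$. Comparing orders at the zero shows that $N$ divides $r(N-n)$, and therefore $rn$. ◇

The divisibility condition is sharp. Fix $n$ and $r$, take $d=1$, and let $\pi\{j\}\propto\binom rj e^{nj^2/2}$ for $0\le j\le r$. Then $f(x)\propto e^{-nx^2/2}(1+e^{nx})^r$, whose zeros have order $r$. If $N$ divides $rn$, then $rc/N$ is an integer, and $f^{c/N}$ is a positive combination of normal densities with variance $1/n+1/c$. So (2) is the Bayes estimator for a finite mixture of normal priors with variance $1/c$. For this $\pi$, the estimator $\hat\mu_{n,N}$ is admissible if and only if $N$ divides $rn$.

## 4. Finitary estimators of random probabilities

### 4.1. The diffuse case

The obstruction of Section 3 disappears if the new prior may leave the parametric model. Let $D_k\subset X^k$ be the set of tuples with distinct entries.

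**Proposition 4.1.** *If $\tilde p$ is almost surely diffuse, then every $\hat p_{n,N}$ is Bayesian.*

*Proof.* Let $Q'$ be the mixture of Dirichlet processes [1] with random parameter $c\tilde p$. (Priors of this form are used in [9].) Given $\tilde p$, the law of $n+1$ observations, restricted to $D_n\times X$, is

$$\frac{c^n}{(c)_n}\,\tilde p^{\otimes n}(dx)\,\frac{\sum_{i\le n}\delta_{x_i}(dz)+c\,\tilde p(dz)}{N}.$$

Its expectation is $\frac{c^n}{(c)_n}P_n(dx)\hat p_{n,N}(x,dz)$, and $P_n(D_n)=1$. ◇

### 4.2. A necessary condition in the discrete case

Now let $\tilde p$ be almost surely discrete. Let $\rho_k$ be the restriction of $P_k$ to $D_k$, and write $\rho_{k+1}(da\,dz)=\rho_k(da)\rho(a,dz)$. The tuple $(a_1,\dots,a_k,z)$ is denoted by $az$.

For $a\in D_k$, let $E_a$ be expectation given $\xi(k)=a$, and put $w_i=\tilde p\{a_i\}$. These weights are almost surely positive. With $\mathbb N=\{1,2,\dots\}$, set

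$$M_a(y)=E_a\prod_{i=1}^k w_i^{y_i-1}>0,\qquad y\in\mathbb N^k .$$

Write $|y|=\sum_i y_i$, let $e_i$ be the $i$th unit vector, and denote by $(a,y)$ a sample with distinct values $a$ and multiplicities $y$.

On each pattern of ties with block sizes $y$, the law of the sample is $M_a(y)\rho_k(da)$. So the predictive distribution at $(a,y)$ gives $a_i$ the mass

$$q_i(a,y)=M_a(y+e_i)/M_a(y).$$

On new values it has density $M_{az}(y,1)/M_a(y)$ with respect to $\rho(a,dz)$. In particular,

$$\sum_{i=1}^k q_i(a,y)+\int\frac{M_{az}(y,1)}{M_a(y)}\,\rho(a,dz)=1. \tag{3}$$

Identities involving $a\in D_k$ are meant $\rho_k$-almost everywhere. The $\rho_k$ are symmetric, and the $k$-dimensional marginals of $\rho_{k+1}$ are bounded by $\rho_k$. Such identities therefore apply to all rearrangements and subtuples of almost every tuple.

The next lemma is a form of Kolmogorov's cycle criterion for reversibility.

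**Lemma 4.2.** *Suppose that $\hat p_{n,N}$ is coherent, and let $m\in\mathbb N^k$ with $|m|=n-1$. For $i\le k$ and almost every $azz'\in D_{k+2}$,*

$$q_i(az,(m,1))=q_i(az',(m,1)). \tag{4}$$

*For distinct $i,j\le k$ and almost every $az\in D_{k+1}$,*

$$(c+V_i)(c+U_j)=(c+V_j)(c+U_i), \tag{5}$$

*where*

$$U_i=\frac{m_i}{q_i(a,m+e_j)},\qquad U_j=\frac{m_j}{q_j(a,m+e_i)},\qquad V_l=\frac{m_l}{q_l(az,(m,1))}.$$

*Proof.* Let $R$ be the density of the absolutely continuous part of $P'_n$ with respect to $P_n$. It is symmetric, and it is positive $P_n$-almost everywhere because $P_n\ll P'_n$.

Consider the absolutely continuous part of $P'_{n+1}$ with respect to $P_{n+1}$, and suppose that the first $n$ coordinates form the sample $(a,y)$. By (1), $N$ times its density equals

$$R(a,y)\Big(c+\frac{y_i}{q_i(a,y)}\Big)\quad\text{or}\quad cR(a,y),$$

according as the last coordinate is $a_i$ or is new. Both measures are exchangeable, so this density does not depend on which observation is placed last.

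Apply this to the samples $(a,m+e_i+e_j)$, $(az,(m+e_i,1))$ and $(azz',(m,1,1))$. We obtain

$$\begin{aligned}R(a,m+e_i)(c+U_j)&=R(a,m+e_j)(c+U_i),\\ cR(a,m+e_i)&=R(az,(m,1))(c+V_i),\\ R(az,(m,1))&=R(az',(m,1)).\end{aligned}$$

The second identity for $z$ and for $z'$, together with the third, gives (4). Substituting the second identity for $i$ and for $j$ into the first gives (5). ◇

### 4.3. The characterization

Call the prior *regular* if the following conditions hold.

**(R1)** Almost surely, $\tilde p$ is discrete and has at least two atoms.

**(R2)** $P_1$ is not carried by two points and, for every $k$, the measures $P_k$ and $P_1^{\otimes k}$ have the same null sets in $D_k$.

On a countable space, the last condition says that values which can occur separately can also occur together.

**Theorem 4.3.** *For a regular prior the following are equivalent.*

*(a) $\hat p_{n,N}$ is coherent whenever $1\le n<N$.*

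*(b) For every sufficiently large $n$, $\hat p_{n,N}$ is coherent for at least two values of $N>n$.*

*(c) The prior is of one of the following types.*

- *Type I: $\tilde p$ is non-random.*
- *Type II: there are $\theta>-1$ and a measurable $\alpha:X\to(-1,\infty)$ such that, for all $k\ge 1$ and $y\in\mathbb N^k$,*
$$q_i(a,y)=\frac{y_i+\alpha(a_i)}{|y|+\theta}. \tag{6}$$
- *Type III: given $(\tilde\theta,\tilde H)$, $\tilde p$ is a Dirichlet process with parameter $\tilde\theta\tilde H$. Here $\tilde\theta\in(0,\infty)$ is independent of the diffuse random probability $\tilde H$.*

*For Types I and II, every $\hat p_{n,N}$ is Bayesian.*

We need one result of Gnedin and Pitman [7, Section 4.3]. Suppose that an infinite exchangeable partition gives each partition of $\{1,\dots,n\}$ with block sizes $y_1,\dots,y_k$ the probability $C_{n,k}\prod_i(y_i-1)!$. Then $C_{n,k}=E[\tilde\theta^k/(\tilde\theta)_n]$ for some $\tilde\theta\in[0,\infty]$. The values $0$ and $\infty$ stand for the one-block partition and the partition into singletons.

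We also use an elementary fact about moments.

**(M)** Two finite measures on $[0,1]^k\setminus\{0\}$ coincide if they have the same moments of all sufficiently large total degrees.

Indeed, after multiplication by a high power of $w_1+\dots+w_k$, all their moments agree.

*Proof of Theorem 4.3.* Clearly (a) implies (b). We write $\alpha_i=\alpha(a_i)$.

**(c) implies (a), and the last assertion.** Type I is covered by Example 1.

For Type II, (6) gives

$$M_a(y)=\frac{\prod_i(1+\alpha_i)_{y_i-1}}{(\theta+k)_{|y|-k}}.$$

On new values, $p_n$ is therefore $\frac{\theta+k}{\theta+n}\rho(a,dz)$. By (3),

$$(\theta+k)\rho(a,X)=\theta-\sum_i\alpha_i\ \ge 0. \tag{7}$$

Put $\lambda=c/(N+\theta)\in(0,1)$. For every $r\ge1$, define a symmetric measure $P'_r$, equivalent to $P_r$, by giving each pattern with block sizes $y$ the measure

$$\frac{\lambda^{k-1}(\theta+1)_{k-1}}{(\lambda\theta+1)_{r-1}}\prod_{i=1}^k(1+\lambda\alpha_i)_{y_i-1}\ \rho_k(da).$$

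Then $P'_1=P_1$, and $P'_{r+1}$ is obtained from $P'_r$ through the kernel

$$\frac{\sum_i(y_i+\lambda\alpha_i)\delta_{a_i}+\lambda(\theta+k)\rho(a,\cdot)}{r+\lambda\theta}.$$

This kernel has mass one by (7). So the $P'_r$ are the laws of an infinite exchangeable sequence, and de Finetti's theorem provides $Q'$. Since $n+\lambda\theta=N(n+\theta)/(N+\theta)$, the kernel at $r=n$ is $\hat p_{n,N}$.

For Type III, the law of the sample on a pattern is

$$C_{n,k}\prod_i(y_i-1)!\ H_k(da),\qquad C_{n,k}=E\frac{\tilde\theta^k}{(\tilde\theta)_n},\quad H_k=E\tilde H^{\otimes k}. \tag{8}$$

Write $H_{k+1}(da\,dz)=H_k(da)H(a,dz)$. Then $\hat p_{n,N}=(1-t_k)\tilde e_n+t_kH(a,\cdot)$ for some $t_1,\dots,t_n\in(0,1)$. To obtain $P'_{n+1}$, use (8) on $X^{n+1}$ with $C_{n+1,k}$ replaced by $\prod_{j<k}nt_j/(1-t_j)$, and normalize.

**(b) implies (c).** Below, the threshold for "large $n$" may depend on $k$, but not on $a$.

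*Step 1: the prediction of new values ignores the multiplicities.* For large $n$, (5) holds for two values of $c$. Therefore $V_i+U_j=V_j+U_i$ and $V_iU_j=V_jU_i$. In particular,

$$V_i=V_j\quad\text{or}\quad V_i=U_i. \tag{9}$$

The product identity says that $M_{az}(y,1)/M_a(y)$ takes the same value at $y=m+e_i$ and $y=m+e_j$. These moves connect all $y\in\mathbb N^k$ with $|y|=n$. Using also (3), we find functions $g_{az}$ and $h_a$ such that, for large $|y|$,

$$M_{az}(y,1)=g_{az}(|y|)M_a(y),\qquad \sum_iM_a(y+e_i)=h_a(|y|)M_a(y). \tag{10}$$

We extend (10) to all $y$. Put $T=w_1+\dots+w_k$ and $v=(w_1,\dots,w_k)/T$. For a homogeneous polynomial $\Pi$ in $w_1,\dots,w_k$ of large degree $r$, (10) gives

$$E_{az}\Pi=g_{az}(r+k)E_a\Pi,\qquad E_a[T\Pi]=h_a(r+k)E_a\Pi .$$

Fix a multi-index $\mu$, and take $\Pi=T^rv^\mu$ and $\Pi=T^r$. For large $r$, the ratio $E[T^rv^\mu]/E[T^r]$ equals a constant $\kappa_\mu$, the same under $E_a$ and $E_{az}$. By (M) in dimension one, $E[v^\mu\mid T]=\kappa_\mu$ under both laws. With $\mu=y-(1,\dots,1)$, this yields

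$$M_a(y)=\kappa_\mu E_aT^{|y|-k},\qquad M_{az}(y,1)=\kappa_\mu E_{az}T^{|y|-k}.$$

So the first identity in (10) holds for every $y$, and the second follows from (3).

*Step 2: reinforcement is linear.* This step is close to the neutrality characterization of Fabius [6] and to Johnson's argument [15].

We claim that $M_{az}(y,t)/M_a(y)$ depends on $y$ only through $|y|$. For $t=1$ this is (10). The induction step follows from (10) and the identity

$$M_{az}(y,t+1)=h_{az}(|y|+t)M_{az}(y,t)-\sum_{i\le k}M_{az}(y+e_i,t).$$

Consequently $q_i/q_j$ is unchanged when all copies of a third value are deleted from the sample. Thus there is a positive function $\psi$ such that

$$q_i(a,y)/q_j(a,y)=\psi(u_i,u_j),\qquad u_i=(a_i,y_i).$$

By (R2), $\psi(u_1,u_2)\psi(u_2,u_3)=\psi(u_1,u_3)$ for $P_1^{\otimes3}$-almost all distinct values and all multiplicities. By Fubini's theorem, choose $x_0$ so that these identities hold almost everywhere when one of the values is $x_0$. Put $\phi(u)=\psi(u,(x_0,1))$ for $u=(x,t)$ with $x\neq x_0$. Then, away from $x_0$,

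$$\psi(u_1,u_2)=\phi(u_1)/\phi(u_2).$$

If $x_0$ is an atom of $P_1$, the same identities show that $\psi((x_0,t),u)\phi(u)$ is almost everywhere constant in $u$. This uses that $P_1$ is not carried by two points. Defining $\phi(x_0,t)$ as this constant extends the factorization to $x_0$.

We now have $q_i=h_a(|y|)\phi(u_i)/\sum_l\phi(u_l)$. For $k=2$, the identity $q_1(a,y)q_2(a,y+e_1)=q_2(a,y)q_1(a,y+e_2)$ becomes

$$\phi(a_1,y_1+1)-\phi(a_1,y_1)=\phi(a_2,y_2+1)-\phi(a_2,y_2).$$

By (R2), all these increments equal one constant $\varepsilon$, which is nonnegative because $\phi>0$. After rescaling $\phi$, we may take $\varepsilon\in\{0,1\}$. Hence there is a function $\alpha>-\varepsilon$ such that

$$q_i(a,y)=\tau_a(|y|)\,(\varepsilon y_i+\alpha_i), \tag{11}$$

with $\tau_a$ positive and symmetric in $a$. For $k=1$, take (11) as the definition of $\tau_a$.

*Step 3: the factor $\tau_a$ depends only on the number of values.* Let $k\ge2$ and let $n$ be large. By (4) and (R2), $\tau_a(n)$ is almost everywhere unchanged when one entry of $a$ is exchanged for a new value. Draw two tuples independently from $P_1^{\otimes k}$. When both lie in $D_k$, one passes from the first set of values to the second by at most $k$ such exchanges. Hence

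$$\tau_a(n)=\tau_k(n)\qquad\text{for }k\ge2\text{ and large }n. \tag{12}$$

To handle $k=1$, note that (3) gives $E_x[(1-w_1)w_1^{t-1}]=\int E_{xz}[w_1^{t-1}]\rho(x,dz)$ for all $t\ge1$. Since $w_1<1$ by (R1), we obtain the following rule.

**(O)** If the law $\Lambda_x$ of $w_1$ under $E_{xz}$ does not depend on $z$, then its law under $E_x$ is proportional to $(1-w)^{-1}\Lambda_x(dw)$.

*Step 4: the case $P_1\{\alpha\ne0\}>0$.* Let $k\ge2$ with $\rho_{k+1}\ne0$. By (R2), the tuples $az$ with $\alpha_1\neq0$ have positive measure. For such a tuple and large $n$, choose $m$ with $|m|=n-1$ and $\alpha_1/m_1\ne\alpha_2/m_2$. Then $V_1\neq V_2$ by (11), so $V_1=U_1$ by (9). This means that $\tau_{k+1}(n)=\tau_k(n)$. Thus each $\tau_k$, $k\ge2$, eventually coincides with $\tau:=\tau_2$.

Take $k=2$, recalling that $\rho_3\neq0$. For large $n=|y|$,

$$\frac{g_{az}(n+1)}{g_{az}(n)}=\frac{q_1(az,(y,1))}{q_1(a,y)}=\frac{\tau(n+1)}{\tau(n)}.$$

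So $\int g_{az}(n)\rho(a,dz)$ is eventually a constant multiple of $\tau(n)$. By (3), $1/\tau(n)=\varepsilon n+\theta$ for some constant $\theta$ and all large $n$. Therefore, for $k\ge2$ and large $|y|$,

$$q_i(a,y)=\frac{\varepsilon y_i+\alpha_i}{\varepsilon|y|+\theta},\qquad \sum_i\alpha_i\le\theta. \tag{13}$$

These ratios determine the moments of large degree of $(w_1,\dots,w_k)$ up to a common factor. By (M), they determine its probability law.

Suppose that $\varepsilon=1$. Then, under $E_a$, the vector $(w_1,\dots,w_k,1-T)$ is Dirichlet with parameters

$$1+\alpha_1,\ \dots,\ 1+\alpha_k,\ \theta-\textstyle\sum_i\alpha_i,$$

where a zero parameter means a zero coordinate. This proves (6) for $k\ge2$. By (O), $w_1$ has under $E_x$ a density proportional to $w^{\alpha(x)}(1-w)^{\theta-\alpha(x)-1}$. Hence $\theta>\alpha(x)>-1$, and (6) holds for $k=1$. The prior is of Type II.

Suppose that $\varepsilon=0$. Then $w_i=\alpha_i/\theta$, also for $k=1$ by (O). Since $\alpha>0$, the inequality in (13) and (R2) show that $P_1$ has no diffuse part, and that $\sum_x\alpha(x)\le\theta$ over its atoms. Almost surely, $\tilde p$ is carried by these atoms and satisfies $\tilde p\{x\}\le\alpha(x)/\theta$. As $\tilde p$ has mass one, equality holds throughout. The prior is of Type I.

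*Step 5: the case $\alpha=0$ almost everywhere.* Here $\varepsilon=1$. By (11), (12) and (M), the law of $(w_1,\dots,w_k)$ under $E_a$ does not depend on $a$ when $k\ge2$. By (O), the same is true for $k=1$. Hence $q_i(a,y)=y_i\tau_k(|y|)$ for all $k$ and $y$.

The law of the sample on a pattern is therefore $C_{n,k}\prod_i(y_i-1)!\,H_k(da)$, where the $C_{n,k}$ are constants and $H_k$ is $\rho_k$ normalized. By the theorem of Gnedin and Pitman, $C_{n,k}=E[\tilde\theta^k/(\tilde\theta)_n]$. Condition (R1) gives $0<\tilde\theta<\infty$ almost surely, so no $\rho_k$ vanishes.

Since $\rho(a,X)=1-k\tau_k(k)$ does not depend on $a$, the $H_k$ are consistent. They are exchangeable and have no ties, so $H_k=E\tilde H^{\otimes k}$ for a diffuse random probability $\tilde H$. We have recovered (8), and the prior is of Type III. ◇

**Remark.** Two questions are left open. We do not know whether one horizon for each $n$ suffices in (b). For Type III we have proved coherence, but we have not determined when the estimators are Bayesian.

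### 4.4. The finite and countable cases

**Corollary 4.4.** *Let $X$ be countable with at least three points. Suppose that every finite sample has positive probability and that $\tilde p$ almost surely has at least two atoms. Then all the $\hat p_{n,N}$ are Bayesian if and only if $\tilde p$ is Dirichlet or non-random. For any other such prior, there are infinitely many $n$ at which $\hat p_{n,N}$ is coherent for at most one $N>n$.*

*Proof.* The prior is regular and Type III is impossible. By Theorem 4.3 and Example 1, it suffices to show that a Type II prior is Dirichlet.

Let $s$ be a sample of size $n\ge0$ which does not contain $x$. By (6), the law of $w=\tilde p\{x\}$ given $(s,x)$ is $\mathrm{Beta}(1+\alpha(x),\,n+\theta-\alpha(x))$. Bayes' formula gives

$$E[1/w\mid s,x]=\frac{P\{w>0\mid s\}}{p_n(s,\{x\})}<\infty .$$

Thus $\alpha(x)>0$, the left side equals $(n+\theta)/\alpha(x)$, and

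$$p_n(s,\{x\})\le\frac{\alpha(x)}{n+\theta}.$$

By (7), $\sum_x\alpha(x)\le\theta$. Since $p_n$ has mass one and satisfies (6), all these inequalities are equalities. So the predictive distributions are those of the Dirichlet prior with parameter $\alpha$. ◇

**Corollary 4.5.** *Let $X$ be finite and let every finite sample have positive probability. Consider estimating $p$ from $n$ independent observations with law $p$, under a positive definite quadratic loss. Then $\hat p_{n,N}$ is admissible if and only if it is Bayesian. Hence, under the assumptions of Corollary 4.4, all finitary Bayes estimators are admissible if and only if $\tilde p$ is Dirichlet or non-random.*

*Proof.* A Bayesian $\hat p_{n,N}$ is the unique Bayes rule for $Q'$, so it is admissible.

Conversely, let $\hat p_{n,N}$ be admissible, and write $r(Q',\delta)$ for the Bayes risk. Then

$$\min_\delta\max_{Q'}\,[\,r(Q',\delta)-r(Q',\hat p_{n,N})\,]=0.$$

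Both variables range over compact convex sets, and the bracket is continuous, convex in $\delta$ and affine in $Q'$. By the minimax theorem, $\hat p_{n,N}$ is a Bayes rule for some $Q'$. It therefore equals the predictive distribution of $Q'$ at every sample of positive $P'_n$-probability.

All coordinates of $\hat p_{n,N}$ are positive. By exchangeability, replacing one entry of such a sample gives another sample of positive $P'_n$-probability. So $P'_n$ charges all of $X^n$. ◇

Example 3 shows that three points are needed in these characterizations.

### 4.5. Examples

**Example 4 (Species sampling priors).** Let $\tilde p=\sum_j\omega_j\delta_{Z_j}$, with infinitely many positive weights summing to one. Let the $Z_j$ be independent, with diffuse law $H$, and independent of the weights. Each $\rho_k$ is a positive multiple of $H^{\otimes k}$, so the prior is regular.

Since $q_i(a,y)$ does not depend on $a$, in Type II the function $\alpha$ is a constant $-\sigma$. By (7) and (R1), $0\le\sigma<1$ and $\theta>-\sigma$. This is the Pitman–Yor process with parameters $(\sigma,\theta)$. In Type III, $\tilde H=H$.

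So all the finitary estimators are coherent exactly for the Pitman–Yor processes and the Dirichlet processes with random total mass. In the Pitman–Yor case, the horizon $N$ has the same effect on the estimator as the change of prior

$$(\sigma,\theta)\longmapsto\frac{N-n}{N+\theta}\,(\sigma,\theta).$$

**Example 5 (Normalized random measures with independent increments).** In Example 4, take $\omega_j=J_j/S$, where $J_1\ge J_2\ge\cdots$ are the points of a Poisson process on $(0,\infty)$ with finite sum $S$. We show that all the $\hat p_{n,N}$ are Bayesian if and only if $\tilde p$ is a Dirichlet or a normalized stable process. These are the Pitman–Yor processes with $\sigma=0$ and $\theta=0$ respectively, so only necessity needs proof.

In Type III, $\tilde\theta=\lim_j j/\log(1/\omega_j)=\lim_j j/\log(1/J_j)$. This limit is constant by Kolmogorov's zero–one law, so $\tilde p$ is a Dirichlet process.

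For a Pitman–Yor process with $\sigma>0$, we use the following facts from [12, Propositions 10 and 14].

- The limit $L=\lim_j j\omega_j^\sigma$ exists in $(0,\infty)$.
- When $\theta=0$, the points $L^{-1/\sigma}\omega_j$ form a Poisson process with intensity $\sigma v^{-1-\sigma}dv$.
- The law of the weights for general $\theta$ has density proportional to $L^{\theta/\sigma}$ with respect to their law for $\theta=0$.

By the zero–one law, $LS^\sigma=\lim_j jJ_j^\sigma$ is constant. So the law of $(J_j)$ has density proportional to $S^{-\theta}$ with respect to the law of the jumps of a stable subordinator. Under both laws, the sums $S_1$ and $S_2$ of the points above and below $1$ are independent. Hence $(S_1+S_2)^{-\theta}$ is a function of $S_1$ times a function of $S_2$, which forces $\theta=0$.

**Example 6 (Pólya trees).** For an almost surely diffuse Pólya tree, every $\hat p_{n,N}$ is Bayesian by Proposition 4.1. A finite tree can behave in the opposite way. On $X=\{1,2,3\}$, let

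$$\tilde p=\big(B_1,\ (1-B_1)B_2,\ (1-B_1)(1-B_2)\big),$$

with $B_1,B_2$ independent and uniform on $[0,1]$. Suppose that $n-1$ of the $n$ observations equal $2$. The predictive probability of another $2$ is

$$\frac{n^2}{(n+1)(n+2)}\qquad\text{or}\qquad\frac{n(n+1)}{(n+2)^2},$$

according as the remaining observation is $1$ or $3$. These numbers differ, so (4) fails. By Corollary 4.5, the finitary Bayes estimator is inadmissible for $p$ whenever $2\le n<N$.
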